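\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\tilde{D}_{q,\omega}}

\title[A converse of Leitmann's lemma]{A Converse of Leitmann's Lemma for Hahn's
Symmetric Variational Problems with Entire Nonquadratic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{39A13, 49N45, 49K05, 30D20.}

\keywords{Hahn's symmetric calculus, Leitmann's direct method, value function,
inverse problems, entire functions, H\'enon maps.}

\begin{document}

\begin{abstract}
We study the scalar Hahn symmetric variational problem with Lagrangian
$v^2/2+V(t,u)$, posed between the fixed point $\omega_0$ and a given point $b>\omega_0$.
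The potentials $V(t,\cdot)$ are entire, uniformly bounded on discs, and have a common
lower bound of linear growth on the real line. Among the problems in which none of
these potentials is quadratic, we prove that the minimal value determines the problem.
As a function of the right boundary value alone, on an arbitrarily short interval,
it determines $q$, $\omega$ and, up to a Leitmann transformation, the potential at each
of the infinitely many lattice points. Leitmann's sufficient condition for two problems
to have the same minimal values, up to a constant, is therefore also necessary in this class.
For convex potentials, some of which may be quadratic, we recover the ordered list of
the nonquadratic terms of the functional, up to affine substitutions and quadratic
polynomials. The converse of Leitmann's lemma fails for quadratic potentials,
for real analytic potentials, and in the classical calculus of variations.
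\end{abstract}

\maketitle

\section{Introduction}

Leitmann's direct method solves a variational problem by exchanging it for another one.
If a change of the dependent variable turns the Lagrangian into a second Lagrangian plus
a total derivative, then the two functionals differ by a boundary term, and their
minimizers correspond \cite{Leitmann}. The method is closely related to that of
Carath\'eodory \cite{Carlson,Wagener}. It has been carried over to time scales \cite{MT2},
to the calculus built on Hahn's difference operator \cite{Hahn,MT}, to the power quantum
calculus \cite{AMT} and, by Brito da Cruz, Martins and Torres, to Hahn's symmetric
calculus \cite{BMT}.

In Leitmann's lemma the transformation is the hypothesis and the relation between
the optimal values is the conclusion. To know how far the method reaches,
one must ask for the converse: when two problems have the same optimal values,
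is a Leitmann transformation always responsible? In the classical calculus of variations,
with one boundary value kept fixed, the answer is negative even for convex polynomial
Lagrangians (Example~\ref{ex:classical}). We show that in Hahn's symmetric calculus it is
positive for a large class of mechanical Lagrangians.

Let $q\in\left]0,1\right[$, $\omega\geq0$, $\sigma(t):=qt+\omega$,
$\omega_0:=\omega/(1-q)$ and $b>\omega_0$. We consider the problem
\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\mathcal{L}(y)=\int_{\omega_0}^{b}L\left(t,y^{\sigma}(t),\D[y](t)\right)\tilde{d}_{q,\omega}t
\longrightarrow\min,\qquad L(t,u,v)=\frac{v^2}{2}+V(t,u),\\
y\in\mathcal{Y}^1,\qquad y(\omega_0)=\alpha,\quad y(b)=\beta,
\end{gathered}
\end{equation}
whose notation is recalled in Section~\ref{Pre}. The left end-point is $\omega_0$, as in
both examples of \cite{BMT}. We keep $\alpha$ fixed and denote the minimal value by
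$m(\beta)$. The integral involves only the points of the lattice
$\mathcal{T}:=\{\sigma^{2k+1}(b):k\in\mathbb{N}_0\}$. Throughout the paper we assume that
\begin{enumerate}
\item[(H1)] the real functions $V(t,\cdot)$, $t\in\mathcal{T}$, extend to entire functions
that are uniformly bounded on each disc of $\C$;
\item[(H2)] there is a constant $C_0$ such that $V(t,u)\geq-C_0(1+|u|)$
for all $t\in\mathcal{T}$ and $u\in\R$.
\end{enumerate}
We call a function \emph{quadratic} if it is a polynomial of degree at most two.
Our theorems also need one of the following hypotheses:
\begin{enumerate}
\item[(H3)] none of the functions $V(t,\cdot)$, $t\in\mathcal{T}$, is quadratic;
\item[(H3$'$)] all the functions $V(t,\cdot)$, $t\in\mathcal{T}$, are convex on $\R$.
\end{enumerate}
For instance, the quartic oscillator, the double well, the pendulum and the Toda
potential satisfy (H1)--(H3). Hypothesis (H3) is not quantitative: the nonlinearity
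may fade arbitrarily fast as $t\to\omega_0$.

Our main result concerns two problems that have the same $b$ and satisfy (H1)--(H3).
If their minimal values differ by a constant on an uncountable set of numbers $\beta$,
then they have the same $q$ and $\omega$, and a Leitmann transformation $y=\bar y+c(t)$
carries one into the other. Thus one germ of a function of one variable determines
infinitely many entire functions, up to the changes that Leitmann's lemma allows.
Neither convexity nor smallness is required. This is a uniqueness theorem. We make no claim
about stability, and we do not treat other left end-points or other kinetic energies.

The recovery of a variational problem from its minimal values is known in geometry as
boundary rigidity \cite{Michel,PU}. There both end-points vary, and one assumes that there
are no conjugate points. For a linear chain, Stieltjes' continued fraction recovers the
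coefficients from the response at one end, given as a function of the frequency \cite{GK}.
Problem \eqref{P} has no frequency, and the nonlinearity takes its place. That nonlinearity
can help in an inverse problem is known from \cite{KLU}. The closest earlier results are
algebraic. Each step of the Euler--Lagrange equation of \eqref{P} is a generalized
H\'enon map, and a \emph{finite} composition of such maps has an essentially unique
factorization: see Friedland and Milnor \cite{FM} for polynomial maps, and Ahern and
Rudin \cite{AR} for entire ones. We borrow from that theory the idea of ordering the
coordinates by their growth. In a finite composition the ordering is obtained by induction
from the innermost factor. Here there is no innermost factor, and we obtain the ordering
from the inequality $1+q^2>2q$, which degenerates in the classical limit $q\to1$.

In Section~\ref{Pre} we describe the extremals and the minimizers of \eqref{P}.
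Section~\ref{M} contains the main results. After three lemmas on entire functions,
we recover the nonquadratic terms of the functional under either (H3) or (H3$'$)
(Theorem~\ref{recovery}). In Section~\ref{L} we prove the converse of Leitmann's
lemma (Theorem~\ref{converse}) and give examples that mark its limits.

\section{Hahn's symmetric extremals}
\label{Pre}

We write $y^\sigma:=y\circ\sigma$. For an entire function $g$ we write
$M(r,g):=\max_{|z|\leq r}|g(z)|$.

\begin{definition}[\cite{BMT}]
The Hahn symmetric derivative of $y:\R\to\R$ is
\[
\D[y](t):=\frac{y(\sigma(t))-y(\sigma^{-1}(t))}{\sigma(t)-\sigma^{-1}(t)}
\quad(t\neq\omega_0),\qquad \D[y](\omega_0):=y'(\omega_0),
\]
and the Hahn symmetric integral is
\[
\int_{\omega_0}^{b}f(t)\,\tilde{d}_{q,\omega}t
:=\left(\sigma^{-1}(b)-\sigma(b)\right)\sum_{k=0}^{\infty}q^{2k+1}f\left(\sigma^{2k+1}(b)\right).
\]
The space $\mathcal{Y}^1$ consists of the functions $y$ such that $y$ and $\D[y]$
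are bounded on $\mathcal{T}$ and continuous at $\omega_0$.
\end{definition}

Put $T:=b-\omega_0$ and, for $k\in\mathbb{N}_0$,
\[
b_k:=\sigma^{2k}(b)=\omega_0+Tq^{2k},\qquad t_k:=\sigma^{2k+1}(b),\qquad
h_k:=b_k-b_{k+1}=(1-q^2)Tq^{2k}.
\]
We introduce the weighted potentials $W_{k+1}(u):=h_kV(t_k,u)$. If $y_k:=y(b_k)$ and
$p_k:=\D[y](t_k)=(y_k-y_{k+1})/h_k$, then
\begin{equation}
\label{sum}
\mathcal{L}(y)=\sum_{k=0}^{\infty}\left(\frac{h_kp_k^2}{2}+W_{k+1}(y_{k+1})\right).
\end{equation}

\begin{remark}
\label{rem:seq}
If $y$ is admissible for \eqref{P}, then $y_0=\beta$, $y_k\to\alpha$, and $(p_k)$ converges.
Every sequence $(y_k)$ with these three properties comes from an admissible function.
Indeed, interpolate linearly between the points $b_k$, and extend affinely
outside $[\omega_0,b]$, with slope $\lim p_k$ to the left of $\omega_0$.
\end{remark}

By varying a single $y_k$ in \eqref{sum}, we see that every minimizer satisfies
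\begin{equation}
\label{EL}
y_{k-1}=y_k+h_{k-1}p_{k-1},\qquad p_{k-1}=p_k+W_k'(y_k),\qquad k\geq1.
\end{equation}
This is the Hahn symmetric Euler--Lagrange equation of \cite{BMT} on $\mathcal{T}$.
We need its complex solutions as well.

\begin{lemma}
\label{extremals}
For each $z\in\C$, system \eqref{EL} has exactly one solution $(y_k(z),p_k(z))_{k\geq0}$
with $y_k(z)\to\alpha$ and $p_k(z)\to z$. The functions $y_k$ and $p_k$ are entire and real
on $\R$. Moreover,
\begin{enumerate}
\item $\sup_kM(\rho q^{-2k},y_k)<\infty$ for every $\rho>0$;
\item $y_k'(z)/(Tq^{2k})\to1$ for every $z\in\C$;
\item the curve $\Gamma:=(y_0,p_0):\C\to\C^2$ is injective and $\Gamma'$ has no zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho>0$ and let $R:=|\alpha|+T(\rho+1)$. By (H1) there is a bound $K$ for
$|\partial_uV|$ and $|\partial_u^2V|$ on $\mathcal{T}\times\{|u|\leq R\}$.
Let $n$ be so large that $KTq^{2n}\leq1$ and $KT^2q^{4n}\leq1/2$, and let
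$|z|\leq\rho q^{-2n}$. To a complex sequence $(y_k)_{k\geq n}$ bounded by $R$ we associate
\[
p_k:=z+\sum_{j>k}W_j'(y_j),\qquad \hat y_k:=\alpha+\sum_{j\geq k}h_jp_j .
\]
Since $\sum_{j\geq k}h_j=Tq^{2k}$, we have
\begin{equation}
\label{pk}
|p_k-z|\leq KTq^{2k}\leq1,\qquad|\hat y_k-\alpha|\leq T(\rho+1).
\end{equation}
Thus $(y_k)\mapsto(\hat y_k)$ maps the ball of radius $R$ of $\ell^\infty$ into itself,
with Lipschitz constant at most $KT^2q^{4n}\leq1/2$. Its fixed point is holomorphic in $z$
and real for real $z$. It solves \eqref{EL} for $k>n$, and \eqref{EL} extends it to all
smaller indices. Conversely, any solution with the stated limits is a fixed point once $n$
is large enough. This proves uniqueness and, letting $n\to\infty$, that $y_k$ and $p_k$
are entire.

We have $M(\rho q^{-2n},y_n)\leq R$ for all large $n$, which gives item~1.
By \eqref{pk}, $p_k(z)\to z$ locally uniformly. Hence $p_k'(z)\to1$, and item~2 follows from
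$y_k'=\sum_{j\geq k}h_jp_j'$. Finally, \eqref{EL} can be solved for $(y_k,p_k)$ in terms of
$(y_{k-1},p_{k-1})$, so that $p_k=F_k\circ\Gamma$ with $F_k$ entire on $\C^2$.
Item~3 follows from $p_k(z)\to z$ and $p_k'(z)\to1$.
\end{proof}

\begin{lemma}
\label{minimizers}
Problem \eqref{P} has a global minimizer for every $\beta\in\R$, and
$m(\beta)-\beta^2/(2h_0)$ is concave. In particular, $m$ is differentiable outside
a countable set. At each point of differentiability, $(\beta,m'(\beta))\in\Gamma(\R)$.
\end{lemma}

\begin{proof}
Consider first all real sequences $p$ with $\|p\|^2:=\sum h_kp_k^2<\infty$ and
$\sum h_kp_k=\beta-\alpha$, and put $y_k=\alpha+\sum_{j\geq k}h_jp_j$.
Then $|y_k-\alpha|\leq\sqrt{T}\,\|p\|$. The functional \eqref{sum} is coercive by (H2).
Its potential part is sequentially weakly continuous, by (H1) and dominated convergence.
Hence it has a minimizer, which satisfies \eqref{EL}. Since $\sum|W_k'(y_k)|<\infty$,
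the sequence $(p_k)$ converges, so the minimizer is admissible by Remark~\ref{rem:seq}.

As a function of $\beta,y_1,y_2,\dots$, the sum \eqref{sum} depends on $\beta$ only through
$(\beta-y_1)^2/(2h_0)$. Therefore $m(\beta)-\beta^2/(2h_0)$ is an infimum of affine
functions. If $y$ is a minimizer for $\beta$, then
\[
m(\beta')\leq m(\beta)+\frac{(\beta'-y_1)^2-(\beta-y_1)^2}{2h_0}
\qquad\text{for all }\beta'.
\]
So $m'(\beta)=p_0$ whenever the derivative exists, and $(\beta,p_0)=\Gamma(\lim p_k)$.
\end{proof}

\begin{remark}
\label{rem:convex}
Under (H3$'$) the function $m$ is convex, because \eqref{sum} is jointly convex.
It is also real analytic. Indeed, for real $z$ the numbers $y_k'(z)$ and $p_k'(z)$ are
positive for large $k$, and then for all $k$, by \eqref{EL} and $W_k''\geq0$.
Since every $\beta$ has a minimizer, $y_0$ is an analytic diffeomorphism of $\R$,
and $m'=p_0\circ y_0^{-1}$.
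\end{remark}

\section{The inverse problem for the minimal value}
\label{M}

We now compare \eqref{P} with a second problem $(\bar{\mathrm{P}})$ of the same form, which
has data $\bar q,\bar\omega,\bar b,\bar\alpha,\bar V$ and also satisfies (H1) and (H2).
A bar always refers to the second problem and never denotes complex conjugation.

\subsection{Basic Lemmas}

The minimal value gives points of the curve $\Gamma$, but not their parameters.
Our first lemma recovers the parameter.

\begin{lemma}
\label{parameter}
If $m-\bar m$ is constant on an uncountable subset of $\R$, then there are real numbers
$\zeta_0$ and $\kappa\neq0$ such that $\Gamma(z)=\bar\Gamma(\zeta_0+\kappa z)$
for all $z\in\C$.
\end{lemma}

\begin{proof}
All but countably many points of the given set are accumulation points of it at which
$m$ and $\bar m$ are differentiable. At these points $m'=\bar m'$.
By Lemma~\ref{minimizers}, the closed set
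\[
Z:=\{(z,\zeta)\in\C^2:\Gamma(z)=\bar\Gamma(\zeta)\}
\]
contains uncountably many real points. So does the closed set $Z'$ of its nonisolated points.

Near a point of $Z'$, one of the two equations that define $Z$ can be solved holomorphically
for $\zeta$, because $\bar\Gamma'\neq0$. The other equation then holds identically, by the
identity theorem. As $\Gamma$ and $\bar\Gamma$ are injective, it follows that $Z'$ is the
graph of an injective holomorphic function $\psi$ on a nonempty open set $U\subseteq\C$.
The graph is closed, so $|\psi|\to\infty$ at every boundary point of $U$.

Choose $z_1\in U$. Put $F:=1/(\psi-\psi(z_1))$ on $U\setminus\{z_1\}$ and $F:=0$ outside $U$.
Rad\'o's theorem \cite[Chapter~12]{Rudin} states that a continuous function which is
holomorphic outside its zero set is holomorphic. Hence $F$ is holomorphic on
$\C\setminus\{z_1\}$. Since $\psi$ is open and injective, $F$ has a simple pole at $z_1$ and
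is bounded outside a neighborhood of $z_1$. By Liouville's theorem,
$F(z)=a_1/(z-z_1)+a_2$ with $a_1\neq0$.

If $a_2\neq0$, then $\psi$ is a M\"obius transformation with a finite pole $z_2$.
In that case $\bar\Gamma(\zeta)=\Gamma(\psi^{-1}(\zeta))\to\Gamma(z_2)$ as $\zeta\to\infty$,
and $\bar\Gamma$ would be constant. Therefore $a_2=0$, $U=\C$, and $\psi$ is affine.
Its coefficients are real, because its graph contains at least two real points.
\end{proof}

Given $A\geq1$, we measure the growth of an entire function $g$ by the norms
\[
\|g\|_r:=\max_{|z|\leq r}\left(1-\frac{|z|}{r}\right)^{A}|g(z)|,\qquad r>0.
\]
Note that $2^{-A}M(r/2,g)\leq\|g\|_r\leq M(r,g)$. Thus, as $r\to\infty$, the norm $\|g\|_r$
is comparable to $r^d$ if $g$ is a polynomial of degree $d$, and it grows faster than every
power of $r$ if $g$ is transcendental.

The next lemma is a variant of P\'olya's inequality for composite functions \cite{Polya}.
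Its proof uses the idea of the Wiman--Valiron method \cite{Hayman,Macintyre}.
Because we shall iterate the inequality an unbounded number of times, we need the same
radius on both sides and a constant close to one.

\begin{lemma}
\label{composition}
For every $\varepsilon\in\left]0,1\right[$ there is $A\geq1$ with the following property.
If $g$ and $P$ are entire, $P(0)=0$, $r\geq2$ and $\|g\|_r>r^{4A}M(1,g)$, then
\[
\|P\circ g\|_r\geq(1-\varepsilon)\,M\left(\|g\|_r,P\right).
\]
\end{lemma}

\begin{proof}
Let the maximum that defines $\|g\|_r$ be attained at $z_*$. Suppose that $|z_*|\leq r/2$. Then
\[
4^{-A}M(3r/4,g)\leq\|g\|_r\leq M(r/2,g).
\]
By Hadamard's three circles theorem, $\log M(\rho,g)$ is convex in $\log\rho$.
Its slope for $\rho\leq r/2$ is therefore at most $A\log4/\log(3/2)<4A$.
This gives $\|g\|_r\leq r^{4A}M(1,g)$, contrary to the hypothesis.

After a rotation and a dilation of the variable, we may thus assume that $r=1$ and
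$z_*\in\left]1/2,1\right[$. Put $s:=Az_*/(1-z_*)\geq A$ and, for $|\xi|<A$,
\[
z(\xi):=z_*+\frac{(1-z_*)\xi}{A},\qquad H(\xi):=\frac{g(z(\xi))}{g(z_*)},
\]
\[
w(\xi):=\left(\frac{1-|z(\xi)|}{1-z_*}\right)^{A}
=\left(1-\frac{|s+\xi|-s}{A}\right)^{A}.
\]
By the choice of $z_*$ we have $w|H|\leq1$. As $A\to\infty$, the weight $w(\xi)$ tends to
$e^{-\operatorname{Re}\xi}$, uniformly for $|\xi|\leq6$ and $s\geq A$.
Hence $e^{-\xi}H(\xi)-1$ vanishes at $0$ and has real part at most $\delta_A$ on $|\xi|\leq6$,
where $\delta_A\to0$ does not depend on $g$. The Borel--Carath\'eodory inequality gives
\[
|e^{-\xi}H(\xi)-1|\leq10\,\delta_A\qquad\text{for }|\xi|\leq5.
\]

Fix $\eta\in\left]0,1\right[$ with $e^{-\eta}>1-\varepsilon$, and take $A$ large, depending
only on $\varepsilon$. By Rouch\'e's theorem, for every $\theta\in[-\pi,\pi]$ there is $\xi$
with $|\xi-i\theta|<\eta$ and $H(\xi)=e^{i\theta}$. At this point $w(\xi)\geq1-\varepsilon$.
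Put $R:=|g(z_*)|$ and $\tau:=(1-z_*)^A\leq1$. We have shown that $g$ takes every value of
modulus $R$ at a point where $(1-|z|)^A\geq(1-\varepsilon)\tau$. By Schwarz's lemma,
\[
\|P\circ g\|_1\geq(1-\varepsilon)\,\tau M(R,P)\geq(1-\varepsilon)\,M(\tau R,P).
\]
Since $\tau R=\|g\|_1$, the proof is complete.
\end{proof}

From now on we fix $\varepsilon\in\left]0,1\right[$ such that
\begin{equation}
\label{gap}
(1-\varepsilon)(1+q^2)>2q,\qquad(1-\varepsilon)(1+\bar q^{\,2})>2\bar q,
\end{equation}
and we take $A$ from Lemma~\ref{composition}. The symbols $O$ and $o$, when applied to
norms, refer to $r\to\infty$.

\begin{corollary}
\label{nonlinear}
Let $g$ and $P$ be entire. If $g$ is not constant, $P(0)=0$ and $P$ is not linear,
then $\|g\|_r=o(\|P\circ g\|_r)$.
\end{corollary}

\begin{proof}
If $g$ is transcendental, then Lemma~\ref{composition} applies for all large $r$, and
$M(R,P)/R\to\infty$ as $R\to\infty$. If $g$ is a polynomial, then $P\circ g$ is either
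transcendental or a polynomial of larger degree.
\end{proof}

We next center the family of extremals at one of its members.
For real $\zeta_0$ and $\kappa\neq0$, let
\begin{equation}
\label{centered}
\begin{gathered}
x_k(z):=y_k(\zeta_0+\kappa z)-y_k(\zeta_0),\qquad
v_k(z):=p_k(\zeta_0+\kappa z)-p_k(\zeta_0),\\
\varphi_k(u):=W_k'\left(y_k(\zeta_0)+u\right)-W_k'\left(y_k(\zeta_0)\right).
\end{gathered}
\end{equation}
These functions vanish at $0$, and $\varphi_k$ is linear if, and only if, $W_k$ is quadratic.
System \eqref{EL} becomes
\begin{equation}
\label{shears}
x_k=x_{k-1}-h_{k-1}v_{k-1},\qquad v_k=v_{k-1}-\varphi_k(x_k),\qquad k\geq1.
\end{equation}
Eliminating the functions $v_k$, we obtain
\begin{equation}
\label{three}
x_{k-1}+q^{-2}x_{k+1}=P_k(x_k),\qquad P_k(u):=(1+q^{-2})u+h_{k-1}\varphi_k(u).
\end{equation}
The following lemma is the central step of the paper.

\begin{lemma}[Growth of the Hahn symmetric extremals]
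\label{growth}
Assume (H3) or (H3\/$'$). Then, for every $k\geq0$, the function $x_k$ is not constant and
\begin{equation}
\label{dom}
\|x_{k+1}\|_r=O(\|x_k\|_r),\qquad\|v_k\|_r=O(\|x_k\|_r).
\end{equation}
If $k\geq1$ and $W_k$ is not quadratic, then $\|x_k\|_r=o(\|v_{k-1}\|_r)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{extremals}, the number $C:=\sup_jM(q^{-2j},x_j)$ is finite, and $x_j$ is not
constant for large $j$. By (H1), $P_j'(0)\to1+q^{-2}$. In view of \eqref{gap}, there is
$n\geq0$ such that
\begin{equation}
\label{slope}
(1-\varepsilon)|P_j'(0)|\geq2q^{-1}\qquad\text{for all }j>n.
\end{equation}
Under (H3$'$) we have $P_j'(0)\geq1+q^{-2}$ for all $j$, and we take $n=0$.

\emph{Step 1.} Let $r\geq2$ and write $N_j:=\|x_j\|_r$. We claim that
\begin{equation}
\label{step1}
N_{k+1}\leq\max\left\{qN_k,\;Cr^{4A+1}\right\}\qquad\text{for all }k\geq n.
\end{equation}
If $j>n$ and $N_j>Cr^{4A}$, then Lemma~\ref{composition} applies to $x_j$ and $P_j$.
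Cauchy's inequality gives $M(N_j,P_j)\geq|P_j'(0)|N_j$. By \eqref{three} and \eqref{slope},
we get $N_{j-1}+q^{-2}N_{j+1}\geq2q^{-1}N_j$. With $s_j:=q^{-j}N_j$, this reads
\begin{equation}
\label{convex}
s_{j+1}-s_j\geq s_j-s_{j-1}\qquad\text{whenever }j>n\text{ and }N_j>Cr^{4A}.
\end{equation}

Suppose that \eqref{step1} fails for some $k\geq n$, so that $s_{k+1}>s_k$ and
$N_{k+1}>Cr^{4A+1}$. Let $J$ be the least index $J\geq k+1$ with $q^{-2J}\geq r$.
Then $N_J\leq C$. Hence $J>k+1$, and $q^{J-1}>r^{-1/2}$ by minimality.
If $k+1\leq j\leq J$ and $s_k\leq s_{k+1}\leq\dots\leq s_j$, then
\[
N_j\geq q^{j-k-1}N_{k+1}\geq q^{J-1}N_{k+1}>Cr^{4A},
\]
and \eqref{convex} gives $s_{j+1}\geq s_j$. By induction the last display holds for $j=J$,
which contradicts $N_J\leq C$.

\emph{Step 2.} Let $k\geq n$. We show that $x_k$ is not constant and that
$\|x_{k+1}\|_r=O(\|x_k\|_r)$. If $x_k$ is transcendental, this follows from \eqref{step1}.

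Suppose that $x_k$ is a polynomial, possibly zero. By \eqref{step1}, the functions $x_j$,
$j\geq k$, are polynomials of bounded degree. Let $d\geq1$ be the largest of their degrees,
and let $\ell_j$ be the modulus of the coefficient of $z^d$ in $x_j$.
If $j>k$ and $\ell_j\neq0$, then $P_j$ is linear, because $P_j(x_j)$ is a polynomial of
degree at most $d$ by \eqref{three}. Comparing coefficients and using \eqref{slope}, we get
\[
\ell_{j-1}+q^{-2}\ell_{j+1}\geq2q^{-1}\ell_j.
\]
This inequality is trivial when $\ell_j=0$. Hence $(q^{-j}\ell_j)_{j\geq k}$ is a convex
sequence. It tends to zero, since $\ell_j\leq Cq^{2jd}$ by Cauchy's inequality, and so it is
nonincreasing. It is not identically zero, so $\ell_k>0$. Thus
$\deg x_k=d\geq\deg x_{k+1}$, as required.

\emph{Step 3.} Indices $k<n$ occur only under (H3), and we treat them by downward induction.
Assume that $x_{k+1}$ is not constant and that $\|x_{k+2}\|_r=O(\|x_{k+1}\|_r)$.
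We have $x_k=P_{k+1}(x_{k+1})-q^{-2}x_{k+2}$, where $P_{k+1}$ is not linear.
Corollary~\ref{nonlinear} gives $\|x_{k+1}\|_r=o(\|x_k\|_r)$, and in particular $x_k$ is
not constant.

The second estimate in \eqref{dom} follows from $v_k=(x_k-x_{k+1})/h_k$.
The last assertion follows from $v_{k-1}=v_k+\varphi_k(x_k)$ and Corollary~\ref{nonlinear}.
\end{proof}

\subsection{Recovery of the Potentials}

Lemma~\ref{growth} allows us to run a Euclidean algorithm on the pair $(x_0,v_0)$,
with growth in the place of degree. Each division yields one nonquadratic potential.

\begin{theorem}[Recovery of the nonquadratic terms]
\label{recovery}
Let each of the problems \eqref{P} and $(\bar{\mathrm{P}})$ satisfy (H1), (H2) and one of
(H3), (H3\/$'$). Let $k_1<k_2<\cdots$ be the indices $k$ for which $W_k$ is not quadratic,
and define $\bar k_1<\bar k_2<\cdots$ in the same way. If $m-\bar m$ is constant on an
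uncountable subset of $\R$, then the two lists have the same length, finite or infinite.
Moreover, for each $i$ there are real numbers $\lambda_i\neq0$ and $\gamma_i$ such that
\[
u\mapsto\bar W_{\bar k_i}(\lambda_iu+\gamma_i)-W_{k_i}(u)
\]
is quadratic.
\end{theorem}

\begin{proof}
Define $x_k,v_k,\varphi_k$ by \eqref{centered} with the parameters $(0,1)$, and define
$\bar x_k,\bar v_k,\bar\varphi_k$ with the parameters $(\zeta_0,\kappa)$ of
Lemma~\ref{parameter}. Then $(\bar x_0,\bar v_0)=(x_0,v_0)$.
For two pairs of functions, we write $\sim$ if one is the image of the other under a
constant real matrix of determinant one. Put $k_0=\bar k_0=0$ and $\lambda_0=1$.
We prove by induction on $i$ that
\begin{equation}
\label{induction}
\bar x_{\bar k_i}=\lambda_ix_{k_i},\qquad
(\bar x_{\bar k_i},\bar v_{\bar k_i})\sim(x_{k_i},v_{k_i}).
\end{equation}

Assume \eqref{induction}, and suppose that the first list has a next element $l=k_{i+1}$.
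The functions $\varphi_j$ with $k_i<j<l$ are linear, so \eqref{shears} gives
$(x_{k_i},v_{k_i})\sim(x_l,v_{l-1})$. By Lemma~\ref{growth}, $x_l\neq0$ and
$\|x_l\|_r=o(\|v_{l-1}\|_r)$. Therefore
\begin{equation}
\label{independent}
x_{k_i}\text{ and }v_{k_i}\text{ are linearly independent whenever }k_{i+1}\text{ exists.}
\end{equation}
Suppose that the second list has no next element. Then the equations \eqref{EL} of the second
problem are affine for $k>\bar k_i$. By the uniqueness in Lemma~\ref{extremals}, the functions
$\bar y_{\bar k_i}$ and $\bar p_{\bar k_i}$ are affine. So $\bar x_{\bar k_i}$ and
$\bar v_{\bar k_i}$ are multiples of $z$, which contradicts \eqref{induction} and
\eqref{independent}. The same argument applies with the two problems exchanged.
Thus either both lists end here, or both continue.

In the second case put $\bar l=\bar k_{i+1}$. Since
$(\bar x_{\bar l},\bar v_{\bar l-1})\sim(x_l,v_{l-1})$, we can write
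\[
\bar x_{\bar l}=\lambda x_l+\nu v_{l-1},\qquad
\bar v_{\bar l-1}=\mu x_l+\lambda'v_{l-1},\qquad\lambda\lambda'-\mu\nu=1.
\]
The second identity gives $\|\bar v_{\bar l-1}\|_r=O(\|v_{l-1}\|_r)$. By Lemma~\ref{growth},
both $\|x_l\|_r$ and $\|\bar x_{\bar l}\|_r$ are then $o(\|v_{l-1}\|_r)$.
Hence $\nu=0$ and $\lambda'=1/\lambda$.

Consider the entire function
$f(u):=\bar\varphi_{\bar l}(\lambda u)-\lambda^{-1}\varphi_l(u)$. By \eqref{shears},
\begin{equation}
\label{remainder}
f(x_l)=\left(\bar v_{\bar l-1}-\bar v_{\bar l}\right)-\lambda^{-1}\left(v_{l-1}-v_l\right)
=\mu x_l+\lambda^{-1}v_l-\bar v_{\bar l}.
\end{equation}
By \eqref{dom} and $\bar x_{\bar l}=\lambda x_l$, the right-hand side has norm
$O(\|x_l\|_r)$. Corollary~\ref{nonlinear} shows that $f$ is linear.
Now \eqref{remainder} gives $\bar v_{\bar l}=\lambda^{-1}v_l+(\mu-f'(0))x_l$, which proves
\eqref{induction} for $i+1$, with $\lambda_{i+1}=\lambda$. Finally, the derivative of
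\[
u\mapsto\bar W_{\bar l}\left(\bar y_{\bar l}(\zeta_0)+\lambda u\right)-W_l\left(y_l(0)+u\right)
\]
is $\lambda f(u)$ plus a constant, so this function is quadratic.
\end{proof}

The problem solved by Leitmann's method in \cite[Example~2]{BMT} has a quadratic Lagrangian
and a quadratic minimal value. In the convex case, no cancellation between nonquadratic
potentials can produce such a value, even if infinitely many of them take part.

\begin{corollary}
Assume (H1), (H2) and (H3\/$'$). If $m$ agrees with a quadratic function on an open interval,
then $V(t,\cdot)$ is quadratic for every $t\in\mathcal{T}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{minimizers}, $p_0(z)$ equals a fixed affine function of $y_0(z)$ for
uncountably many $z$, and hence for all $z$. So $x_0$ and $v_0$ are linearly dependent.
By \eqref{independent}, whose proof involves only problem \eqref{P},
the index $k_1$ does not exist.
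\end{proof}

\subsection{The Converse of Leitmann's Lemma}
\label{L}

Under (H3) we also recover the quadratic parts of the potentials, and the lattice itself.
Identity \eqref{leitmann} below is the identity of Leitmann's fundamental lemma in
\cite{BMT}, stated at the points that enter the integral.

\begin{theorem}[Converse of Leitmann's lemma]
\label{converse}
Let the problems \eqref{P} and $(\bar{\mathrm{P}})$ satisfy (H1)--(H3) and have the same
right end-point $b$. The following statements are equivalent.
\begin{enumerate}
\item The function $m-\bar m$ is constant on an uncountable subset of $\R$.
\item The function $m-\bar m$ is constant on $\R$.
\item One has $(q,\omega)=(\bar q,\bar\omega)$, and there are $c\in\mathcal{Y}^1$ and
functions $g,e:\R\to\R$, continuous at $\omega_0$, with
\[
c(\omega_0)=\alpha-\bar\alpha,\qquad c(b)=g(b)=0,
\]
such that the transformation $y=\bar y+c$ and the function $G(t,u):=g(t)u+e(t)$ satisfy
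\begin{multline}
\label{leitmann}
L\left(t,y^\sigma(t),\D[y](t)\right)-\bar L\left(t,\bar y^{\sigma}(t),\D[\bar y](t)\right)\\
=\D\left[\tau\mapsto G(\tau,\bar y(\tau))\right](t)
\end{multline}
for all $\bar y\in\mathcal{Y}^1$ and all $t\in\mathcal{T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $3\Rightarrow2$ is Leitmann's lemma. The transformation is a bijection between
the admissible functions of the two problems with the same $\beta$, and the integral of the
right-hand side of \eqref{leitmann} telescopes to $e(b)-G(\omega_0,\bar\alpha)$.
The implication $2\Rightarrow1$ is trivial.

Assume statement~1, and use the notation of the proof of Theorem~\ref{recovery}.
By (H3), $k_i=\bar k_i=i$ for all $i$. So \eqref{induction} gives
$\bar x_k=\lambda_kx_k$ and $(\bar x_k,\bar v_k)\sim(x_k,v_k)$ for all $k\geq0$,
with $\lambda_0=1$. By \eqref{shears}, the pair $(x_k,x_{k+1})$ is the image of $(x_k,v_k)$
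under a matrix of determinant $-h_k$, and similarly for the second problem.
Since $x_k$ and $v_k$ are independent by \eqref{independent}, we may compare determinants:
\begin{equation}
\label{products}
\lambda_k\lambda_{k+1}=\frac{\bar h_k}{h_k}
=\frac{\bar h_0}{h_0}\left(\frac{\bar q}{q}\right)^{2k}.
\end{equation}
On the other hand, $\bar x_k'(0)=\lambda_kx_k'(0)$, and item~2 of Lemma~\ref{extremals} gives
\begin{equation}
\label{limit}
\lambda_k\left(\frac{\bar q}{q}\right)^{-2k}\longrightarrow\frac{\kappa\bar T}{T}\neq0.
\end{equation}
By \eqref{limit}, the left-hand side of \eqref{products} is comparable to
$(\bar q/q)^{4k}$. Hence $\bar q=q$. Now \eqref{products} gives $\lambda_{k+2}=\lambda_k$,
while \eqref{limit} says that $(\lambda_k)$ converges. Therefore $\lambda_k=\lambda_0=1$ and
$\bar h_k=h_k$ for all $k$. It follows that $\bar T=T$, and so $\bar\omega=\omega$.

We have shown that $\bar x_k=x_k$ for all $k$. By \eqref{shears}, $\bar v_k=v_k$ and
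$\bar\varphi_k(x_k)=\varphi_k(x_k)$. As $x_k$ is not constant, $\bar\varphi_k=\varphi_k$.

It remains to build the transformation. Put
\[
c_k:=y_k(0)-\bar y_k(\zeta_0),\qquad
g_k:=p_k(0)-\bar p_k(\zeta_0)=\frac{c_k-c_{k+1}}{h_k}.
\]
These numbers are real, $c_0=g_0=0$, $c_k\to\alpha-\bar\alpha$, and $(g_k)$ converges.
The identity $\bar\varphi_k=\varphi_k$ and \eqref{EL} give
\begin{equation}
\label{forces}
W_k'(u+c_k)-\bar W_k'(u)=g_{k-1}-g_k,\qquad k\geq1.
\end{equation}
Thus $W_k(u+c_k)-\bar W_k(u)=(g_{k-1}-g_k)u+d_k$, where $d_k:=W_k(c_k)-\bar W_k(0)$.
By (H1), the series
\[
e_k:=\sum_{j\geq k}\left(\frac{h_jg_j^2}{2}+d_{j+1}\right)
\]
converges. Let $c,g,e$ be continuous functions that take the values $c_k,g_k,e_k$ at $b_k$.
By Remark~\ref{rem:seq} we can choose $c\in\mathcal{Y}^1$.

Let $\bar y\in\mathcal{Y}^1$ and write $u_k:=\bar y(b_k)$. At $t=t_k$, the left-hand side of
\eqref{leitmann}, multiplied by $h_k$, equals
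\[
g_k(u_k-u_{k+1})+\frac{h_kg_k^2}{2}+(g_k-g_{k+1})u_{k+1}+d_{k+1}
=G(b_k,u_k)-G(b_{k+1},u_{k+1}).
\]
This is \eqref{leitmann}.
\end{proof}

\begin{remark}
If both problems also satisfy (H3$'$), then $m$ and $\bar m$ are real analytic by
Remark~\ref{rem:convex}. In that case the three statements hold as soon as $m'$ and $\bar m'$
have the same Taylor series at one point.
\end{remark}

For potentials that do not depend on $t$, not even the transformation remains.

\begin{corollary}
Under the hypotheses of Theorem~\ref{converse}, suppose that $V$ and $\bar V$ do not depend
on $t$. If $m-\bar m$ is constant on an uncountable set, then $q=\bar q$, $\omega=\bar\omega$,
$\alpha=\bar\alpha$, and $V-\bar V$ is constant.
\end{corollary}

\begin{proof}
Let $c_\infty:=\alpha-\bar\alpha$. By \eqref{forces}, $V''(u+c_k)=\bar V''(u)$ for all
$k\geq1$, and the same holds in the limit. So $c_k-c_\infty$ is a period of the nonconstant
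entire function $V''$. The periods form a discrete set. Hence $c_k=c_\infty$ and $g_k=0$ for
large $k$, and \eqref{forces} gives $V'(u+c_\infty)=\bar V'(u)$.

If $c_k=c_\infty$ and $g_k=0$ for some $k\geq1$, then \eqref{forces} gives $g_{k-1}=0$,
and so $c_{k-1}=c_\infty$. By downward induction, $c_\infty=c_0=0$.
\end{proof}

We end with three examples. They show that Theorem~\ref{converse} fails without (H3),
that entire potentials cannot be replaced by real analytic ones,
and that the theorem has no classical counterpart.

\begin{ex}
Let $V=0$. By the Cauchy--Schwarz inequality, $m(\beta)=(\beta-\alpha)^2/(2T)$.
For fixed $\omega_0$ and $b$, this function is the same for all $q$.
\end{ex}

\begin{ex}
Let $V(u)=u^4+Ku^2$ with $2Kh_0h_1\geq1$, so that $W_1''\geq1/h_1$.
Denote by $m_1$ the minimal value of the corresponding problem on $[\omega_0,b_1]$, and by
$\bar m_1$ the minimal value obtained there when $W_2$ is replaced by
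$\bar W_2(u):=W_2(u)+u^6$. By Lemma~\ref{minimizers} and Remark~\ref{rem:convex}, both
functions are real analytic, with second derivatives in $[0,1/h_1]$. Put
\[
\bar W_1:=W_1+m_1-\bar m_1,\qquad\bar W_k:=W_k\quad(k\geq3).
\]
Then $\bar W_1$ is real analytic, convex and not quadratic, and
\[
\bar m(\beta)=\min_{u\in\R}\left\{\frac{(\beta-u)^2}{2h_0}+\bar W_1(u)+\bar m_1(u)\right\}
=m(\beta)
\]
for all $\beta$. However, $W_2$ has degree four and $\bar W_2$ has degree six.
So the conclusions of Theorems~\ref{recovery} and~\ref{converse} fail if a single potential
is only required to be real analytic.
\end{ex}

\begin{ex}
\label{ex:classical}
For $j\in\mathbb{N}_0$, consider the convex polynomial potentials
\[
V_j(t,u):=(j+5)\,t^ju^4+8\,t^{2j+2}u^6
\]
and the classical problems
\[
\int_0^1\left(\frac{y'(t)^2}{2}+V_j(t,y(t))\right)dt\longrightarrow\min,\qquad
y\in C^1,\quad y(0)=0,\quad y(1)=\beta.
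\]
The function $S_j(t,u):=u^2/(2t)+t^{j+1}u^4$ satisfies
$\partial_tS_j+\frac12(\partial_uS_j)^2=V_j$. Therefore
\[
\frac{y'^2}{2}+V_j(t,y)-\frac{d}{dt}S_j(t,y)=\frac12\left(y'-\partial_uS_j(t,y)\right)^2,
\]
and $S_j(t,y(t))\to0$ as $t\to0$. The right-hand side vanishes for $y=t\eta$, where
$\eta'=4t^{j+3}\eta^3$ and $\eta(1)=\beta$. This solution exists on $[0,1]$, because
$|\eta|$ is nondecreasing. Hence the minimal value is $\beta^2/2+\beta^4$ for every $j$.

A smooth Leitmann transformation between two of these Lagrangians must preserve the
coefficient of $y'^2$. So it has the form $y=\pm\bar y+c(t)$, with $G$ affine in $\bar y$,
and it preserves the coefficient of $u^6$. Thus no two of these classical problems are related
by such a transformation.

In contrast, take $\omega=0$, $b=1$, $\alpha=0$ and any $q\in\left]0,1\right[$, however close
to $1$. By Theorem~\ref{converse}, the Hahn symmetric minimal values of $V_i$ and $V_j$,
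$i\neq j$, agree for at most countably many $\beta$.
\end{ex}

\end{document}
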